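# On the Critical Batch Size for Momentum in Hessian-Free Bilevel Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hessian-free bilevel method PZOBO-S of Sow, Ji and Liang estimates the response Jacobian from two inner SGD runs that share their minibatches. Its guarantees need an inner loop whose length scales with the condition number $\kappa$. We determine how far constant momentum can shorten this loop. For Nesterov's method with stepsize $\alpha$ and momentum $\beta$, we identify the critical batch size $S_*=\alpha^3\rho^2\sigma^2/(\mu(1-\beta)^5)$, where $\mu$, $\rho$ and $\sigma^2$ are the strong convexity, Hessian Lipschitz and variance constants. Above a constant multiple of $S_*$, the Jacobian of the run converges to its noise level at the accelerated rate, with high probability. Below a constant fraction of $S_*$, it can diverge exponentially. This happens in two dimensions, from the exact solution, with samples that differ only by linear terms. Consequently, the best inner-loop time scale at batch size $S$ is $\Theta(\min\{\kappa,\max\{\sqrt\kappa,\kappa^{6/5}S^{-1/5}\}\})$, and full acceleration requires $S=\Omega(\kappa^{7/2})$. We also show that the mean-square guarantee of PZOBO-S does not survive acceleration at any polynomial batch size.

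## 1 Introduction

Many problems in meta-learning and hyperparameter tuning are bilevel problems of the form
$$\min_{x\in\mathbb R^p}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^d}g(x,y),\qquad g=\frac1n\sum_{i=1}^nG(\cdot,\cdot\,;\zeta_i),$$
where $g$ is strongly convex in $y$. The expensive part of $\nabla\Phi$ is the response Jacobian $\mathcal J_*=\partial y^*/\partial x$.

Sow, Ji and Liang (2021) estimate this Jacobian without second derivatives. Their algorithm PZOBO-S runs $N$ steps of SGD at two nearby values of $x$, with the same minibatches, and subtracts the outputs. Its analysis uses the fact that an SGD step is a contraction for every batch. The Jacobian $\mathcal J_N$ of the output is therefore bounded at every batch size (their Lemma 6). It also approaches $\mathcal J_*$ in mean square, up to a noise term, on the time scale $\kappa$ (their Proposition 3).

The natural way to improve this time scale is momentum, which their hyperparameter experiment already uses in its inner loop. Under their assumptions, the iterates of stochastic Nesterov acceleration reach their noise level on the time scale $\sqrt\kappa$ at every batch size. We show that the derivatives of the iterates behave differently.

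- We identify the critical batch size $S_*$ up to absolute constants. Above it, infinitesimal perturbations of the run decay at the accelerated rate (Theorem 1). Below it, they can grow at that rate (Theorem 2). When all constants other than $\mu=1/\kappa$ equal one, the best time scale of Nesterov's method is of order
$$T(S)=\begin{cases}\kappa,&S\le\kappa,\\ \kappa^{6/5}S^{-1/5},&\kappa\le S\le\kappa^{7/2},\\ \sqrt\kappa,&S\ge\kappa^{7/2}.\end{cases}\tag{1}$$

- The positive result holds outside an event of small probability, and this event cannot be dropped. In mean square, the Jacobian error of an accelerated run can be exponential in $\sqrt\kappa$ at every polynomial batch size (Theorem 3).

Two difficulties are absent from the analysis of SGD. (a) An accelerated step is not a contraction uniformly over Hessians. We use a Lyapunov function built on a moving average of the Hessians, for which the loss is quadratic in their variation. (b) Growth in a product of random matrices can be undone by cancellation. We continue the curvature to negative values, where nothing cancels, and return to convex problems by subharmonicity.

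### 1.1 Related Work

**Differentiating through optimization.** Iutzeler, Pauwels and Vaiter (2024) prove convergence of the derivatives of SGD without momentum. Deterministic inertial methods are studied by Mehmood and Ochs (2020), by Godeme (2025) and, on quadratics, by Scieur et al. (2022). Bolte, Pauwels and Vaiter (2022) give a heavy-ball example with diverging derivatives, for an objective that is only $C^{1,1}$. In a convergent deterministic run, a continuous Hessian eventually stops varying. Gradient noise keeps it varying, and this produces our threshold.

**Instability of momentum.** The closest earlier lower bound is due to Attia and Koren (2021). They show that deterministic Nesterov acceleration can amplify perturbations exponentially on convex functions. We borrow their mechanism, a short pulse of curvature followed by a flat stretch. They note that strong convexity eventually washes such perturbations out. Theorem 2 shows that under noise the amplification persists, even with a Lipschitz Hessian. Assran and Rabbat (2020) show that samples with different Hessians can make the iterates themselves diverge. Our samples share one Hessian, and our iterates stay bounded in mean square. Lei, Wang and Yuan (2026) prove stability bounds for stochastic momentum in the sense used for generalization.

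**Momentum and batch size.** Batch-size thresholds are known for the iterates on quadratic models (Zhang et al., 2019; Garg and Dereziński, 2026; Wang et al., 2026). Sharma et al. (2026) analyze shared-minibatch perturbations under a frozen linearization. The threshold $S_*$ comes from the motion of the Hessian along the run, which these models omit. To our knowledge, it is new.

## 2 Algorithms

### 2.1 Hypergradients from Path Differences

The hypergradient is $\nabla\Phi=\nabla_xf+\mathcal J_*^\top\nabla_yf$. Let $Y_N(x)$ be the output of the inner solver for a fixed sequence of batches. PZOBO-S draws a standard Gaussian vector $u$ and replaces $\mathcal J_*$ by
$$\frac{Y_N(x+\nu u)-Y_N(x)}{\nu}\,u^\top .$$
As $\nu\to0$, this tends to $\mathcal J_Nuu^\top$, where $\mathcal J_N=\partial Y_N/\partial x$. We study $\mathcal J_N$.

### 2.2 Inner Loop with Momentum

Each batch $\mathcal S_t$ consists of $S$ independent uniform samples. We consider
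$$Z_t=Y_t+\eta M_t,\qquad M_{t+1}=\beta M_t-\alpha\nabla_yG(x,Z_t;\mathcal S_t),\qquad Y_{t+1}=Y_t+M_{t+1},\tag{2}$$
with $\eta\in[0,1]$. Nesterov's method has $\eta=\beta$, and heavy ball has $\eta=0$.

The state $(Y_0,M_0)$ is obtained by $N_0\ge0$ preliminary steps from $(y_{\rm init},0)$. Both runs start from this state, so it is held fixed when we differentiate. PZOBO-S corresponds to $\beta=\eta=0$ and $N_0=0$.

The rate at which nearby runs merge or separate is the Lyapunov exponent
$$\Lambda=\limsup_{N\to\infty}\frac1N\,\mathbb E\log\Big\|\frac{\partial Y_N}{\partial Y_0}\Big\|_F .$$

## 3 Main Theoretical Results

### 3.1 Technical Assumptions

We use the inner-level assumptions of Sow, Ji and Liang, with one constant for both second derivatives.

**Assumption 1.** Each $G(x,\cdot\,;\zeta)$ is $\mu$-strongly convex.

**Assumption 2.** Each $\nabla G(\cdot,\cdot\,;\zeta)$ is $L$-Lipschitz. The matrices $\nabla_y^2G$ and $\nabla_x\nabla_yG$ are $\rho$-Lipschitz in $(x,y)$ in the Frobenius norm.

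**Assumption 3.** $\mathbb E_\zeta\|\nabla G(x,y;\zeta)-\nabla g(x,y)\|^2\le\sigma^2$ for all $(x,y)$.

We take $\rho,\sigma>0$ and write
$$\kappa=\frac L\mu,\quad \gamma=1-\beta,\quad q=\alpha\mu,\quad T=\frac\gamma q,\quad s^2=\frac{\alpha^2\sigma^2}{S},\quad S_*=\frac{\alpha^3\rho^2\sigma^2}{\mu\gamma^5}.$$
Throughout, the parameters satisfy
$$0<\alpha\le1/L,\qquad \sqrt q\le\gamma\le1.\tag{3}$$
This range contains plain SGD and Nesterov's choice $\beta=(1-\sqrt q)/(1+\sqrt q)$. We will often use
$$T\ge1/\gamma,\qquad T\ge\sqrt\kappa,\qquad \alpha^4\rho^2\sigma^2=S_*\gamma^6/T.\tag{4}$$
The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $\mathbb E_t$ for expectation given everything before $\mathcal S_t$ is drawn.

### 3.2 Convergence Analysis above the Critical Batch Size

In this subsection $\eta=\beta$. We begin with a standard type of energy estimate (compare Kulunchakov and Mairal, 2020). It shows that $T$ is the time scale of the iterates at every batch size.

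**Proposition 1.** *Suppose that Assumptions 1–3 hold. Let $\phi(y)=\alpha(g(x,y)-g(x,y^*))$ and*
$$U_t=2\phi(Y_t)+\tfrac12\|M_t\|^2+\tfrac12\|\gamma(Y_t-y^*)+\beta M_t\|^2 .$$
*Then*
$$\mathbb E_tU_{t+1}\le U_t-\gamma\big(\phi(Y_t)+\tfrac12\|M_t\|^2\big)+2s^2\le\Big(1-\frac1{4T}\Big)U_t+2s^2 .$$

Derivatives of the run satisfy linear recursions of the form
$$z_t=y_t+\beta m_t,\qquad m_{t+1}=\beta m_t-(A_tz_t+b_t+\xi_t),\qquad y_{t+1}=y_t+m_{t+1}.\tag{5}$$
The next proposition is our main tool for them.

**Proposition 2.** *In (5), let $A_t$ and $b_t$ be known at time $t$, with $A_t$ symmetric and $qI\preceq A_t\preceq I$. Suppose that $\mathbb E_t\xi_t=0$ and $\mathbb E_t\|\xi_t\|^2\le\frac\gamma8z_t^\top A_tz_t+\varsigma^2$. Set $\bar A_0=A_0$ and*
$$\bar A_{t+1}=\frac{\bar A_t+\frac\gamma4A_t}{1+\frac\gamma4},\qquad e_t=\frac{208}{\gamma^3}\|A_t-\bar A_{t+1}\|^2,$$
$$V_t=y_t^\top\bar A_ty_t+\tfrac12\|m_t\|^2+\tfrac12\|\gamma y_t+\beta m_t\|^2 .$$
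*Then $\|y_t\|^2\le4V_t/\gamma^2$ and*
$$\mathbb E_tV_{t+1}\le\Big(1-\frac1{36T}+e_t\Big)V_t+53T\|b_t\|^2+2\varsigma^2 .$$

Proposition 1 implies that $e_t$ is on average $O(S_*/(ST))$. Comparing this with the decay rate $1/(36T)$ gives the threshold.

**Theorem 1 (Stability).** *Suppose that Assumptions 1–3 hold, $\eta=\beta$ and $S\ge16\alpha L/\gamma$.*

*(a) If $S\ge CS_*$, then $\Lambda\le-1/(144T)$ for every initialization.*

*(b) Let $N_0\ge4T\log(1+4S\Delta/(\alpha\sigma^2))$, where $\Delta=g(x,y_{\rm init})-g(x,y^*)$. For every $N$ there is an event $\mathcal E$ with*
$$\Pr(\mathcal E^c)\le C\,\frac{S_*}S\log\Big(2+\frac NT\Big)$$
*such that every unit vector $u$ satisfies $\mathbb E[\|\mathcal J_Nu\|^2\mathbf 1_{\mathcal E}]\le C\kappa^2$ and*
$$\mathbb E\big[\|(\mathcal J_N-\mathcal J_*)u\|^2\mathbf 1_{\mathcal E}\big]\le C\kappa^2\Big(\frac{e^{-N/(72T)}}{\gamma^2}+\frac{\kappa^2+\rho^2\sigma^2/\mu^4}{ST}\Big).$$

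Part (b) is the accelerated counterpart of Lemma 6 and Proposition 3 of Sow, Ji and Liang. It does not depend on the dimensions.

### 3.3 Lower Bounds

Call the parameters *accelerated* if $\gamma^2\le c_*\alpha L$, where $c_*$ is a sufficiently small absolute constant. All other parameters have $T\ge\sqrt{c_*}\,\kappa$, so they gain at most a constant factor over SGD. The results of this subsection hold for every $\eta\in[0,1]$.

Our examples have $p=1$ and $d=2$. Noise moves the first inner coordinate, whose position determines the curvature in the second. Choose $K\ge1$, $v>0$, $\lambda\in[q,K^2\gamma^2]$, and a Lipschitz function $\varphi:\mathbb R\to[0,1]$. Let $\psi''(a)=\frac{\gamma^2}2\varphi(\gamma a/v)$, and define
$$\alpha G(x,y;\zeta)=H(y^{(1)},y^{(2)}-x)-\alpha\zeta y^{(1)},$$
$$H(a,b)=\gamma^2a^2+\tfrac\lambda2b^2+\psi(a+Kb)+\psi(a-Kb)-2\psi(a).\tag{6}$$
We always run (2) at $x=0$ from $Y_0=M_0=0$.

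**Proposition 3.** *Let the real numbers $\zeta_i$ have mean zero and mean square at most $\sigma^2$. There is an absolute constant $C_0$ such that (6) satisfies Assumptions 1–3 whenever*
$$C_0K^2\gamma^2\le\alpha L,\qquad C_0K^3\gamma^3\operatorname{Lip}(\varphi)\le\alpha\rho v.\tag{7}$$
*Moreover, $y^*(x)=(0,x)$ and $\mathcal J_*-\mathcal J_N=\partial Y_N/\partial Y_0^{(2)}=(0,y_N)$. Here $y_0=1$, $m_0=0$, and*
$$m_{t+1}=\beta m_t-\lambda_t(y_t+\eta m_t),\qquad y_{t+1}=y_t+m_{t+1},\qquad \lambda_t=\lambda+K^2\gamma^2\varphi(X_t).\tag{8}$$
*The process $X_t=\gamma Z_t^{(1)}/v$ does not depend on $K$, $\lambda$ or $\varphi$.*

**Theorem 2 (Divergence).** *Suppose that the parameters are accelerated and $S\le cS_*$. Among the problems (6) that satisfy Assumptions 1–3:*

*(a) there is one with $\Lambda\ge\limsup_N\frac1N\mathbb E\log\|\mathcal J_N-\mathcal J_*\|\ge1/T$;*

*(b) for each $N\ge8T$, there is one with $\Pr(\|\mathcal J_N-\mathcal J_*\|\ge e^{N/T})\ge c$.*

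These runs start at the exact solution, so they meet the initialization condition of Theorem 1(b). If $\rho^2\sigma^2\ge\mu L^3$, accelerated parameters satisfy $S_*\ge(\alpha L)^3/\gamma^5\ge\alpha L/\gamma$. The side condition on $S$ in Theorem 1 then follows from $S\ge CS_*$, and Theorems 1(a) and 2(a) match up to absolute constants.

The next result shows that the event $\mathcal E$ is necessary.

**Theorem 3 (No mean-square guarantee).** *Suppose that the parameters are accelerated. For every $S$ and every $N\ge T$, some problem (6) satisfying Assumptions 1–3 has*
$$\mathbb E\|\mathcal J_N-\mathcal J_*\|^2\ge c\,N^{-30}\min\{1,S_*/S\}^2\exp\big(c\sqrt\kappa\,N/T\big).$$

With $f=\sin y^{(2)}$, the PZOBO-S estimator tends to $(1-y_N)u^2$ as $\nu\to0$, while $\Phi'(0)=1$. By Fatou's lemma and Jensen's inequality, the same lower bound applies to the lower limit of its mean-square error. Thus the variance bound in Proposition 4 of Sow, Ji and Liang does not extend to accelerated momentum either.

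### 3.4 The Optimal Inner Time Scale

**Corollary 1.** *Let $L=\rho=\sigma=1$, $\kappa\ge64$ and $\eta=\beta$. For every batch size $S$,*
$$\inf_{\alpha,\beta}\ \sup\ \Lambda=-\Theta\big(1/T(S)\big),$$
*with $T(S)$ as in (1). The infimum is over the range (3). The supremum is over all problems satisfying Assumptions 1–3, all $x$, and all initializations.*

## 4 Conclusion

Momentum shortens the inner loop of a shared-batch Jacobian estimator only when the batches are large. In the worst case, the gain begins at $S\asymp\kappa$, grows as $S^{1/5}$, and is complete at $S\asymp\kappa^{7/2}$. The accelerated guarantee holds in probability but not in mean square. Our results concern constant parameters in the range (3), and the absolute constants are far from optimized. The lower bounds use rare, large gradient samples, as the variance assumption permits. We leave open the threshold for Gaussian noise and for time-varying parameters.

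# Supplementary Material

## A Supporting Technical Lemmas

**Lemma 1.** *Let $\gamma$ be below a small absolute constant, and let $\eta\in[0,1]$. Run (2) in one dimension on $\alpha G=\gamma^2y^2$ from $Y_1=M_1=1$. Put $k_j=Z_j$ for $j\ge1$, and $k_j=0$ for $j\le0$. Then*
$$\gamma|k_j|\le e^{-\gamma j/3},\qquad |k_j-k_{j-1}|\le3e^{-\gamma j/3},\qquad \gamma k_{j_0}\ge0.4\ \text{ for } j_0=\lceil1/\gamma\rceil .$$
*Moreover, the points $(k_t,k_{t-1})$, $2\le t<N$, are at mutual distance at least $c\gamma e^{-\gamma N}$.*

*Proof.* The characteristic polynomial is $(\chi-1)(\chi-\beta+2\eta\gamma^2)+2\gamma^2\chi$. Substituting $\chi=1+\gamma w$ gives $\gamma^2[w^2+(1+2\gamma(1+\eta))w+2]$. The roots are therefore $\chi$ and $\bar\chi$, with
$$\chi=1+\gamma\big(-\tfrac12+i\tfrac{\sqrt7}2\big)+O(\gamma^2),\qquad e^{-\gamma}\le|\chi|\le e^{-\gamma/3}.$$
Hence $Y_j=\operatorname{Im}\chi^j/\operatorname{Im}\chi$. For $j\ge1$ this gives
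$$k_j=\frac{\operatorname{Im}(\chi_1\chi^{j-1})}{\operatorname{Im}\chi},\qquad \chi_1=(1+\eta)\chi-\eta=1+O(\gamma).$$
The first two bounds follow from $\gamma/\operatorname{Im}\chi\to2/\sqrt7$, from $|\chi-1|/\operatorname{Im}\chi\to\sqrt{8/7}$, and from $k_1\le2$. The third follows from $\gamma k_{j_0}\to\frac2{\sqrt7}e^{-1/2}\sin\frac{\sqrt7}2>0.44$.

Finally, $k_t-\bar\chi k_{t-1}=\chi_1\chi^{t-2}$ for $t\ge2$. The moduli of these numbers differ by at least $|\chi_1||\chi|^N(1-|\chi|)$, which proves the separation. ∎

The use of subharmonicity to bound Lyapunov exponents from below goes back to Herman (1983) and Sorets and Spencer (1991). We need the following classical estimate.

**Lemma 2.** *For each $r\in(0,1)$ there are $\epsilon\in(0,1)$ with $\epsilon\le2\sqrt r$ and a probability measure $\mathfrak h$ on $[0,1]$ such that every polynomial $P$ satisfies*
$$\log|P(-r)|\le(1-\epsilon)\int\log|P|\,d\mathfrak h+\epsilon\max_{|\theta|=1}\log|P(\theta)| .$$

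*Proof.* The function $\log|P|$ is subharmonic. Its value at $-r$ is therefore at most its integral against the harmonic measure of the slit disc $\{|\theta|<1\}\setminus[0,1)$ at $-r$ (Ransford, 1995, §4.3). The square root maps this domain onto the upper half-disc and sends $-r$ to $i\sqrt r$. There the semicircle has harmonic measure $\frac2\pi\arg\frac{1+w}{1-w}$ at the point $w$. So the circle has mass $\epsilon=\frac4\pi\arctan\sqrt r$. Let $\mathfrak h$ be the remaining part, normalized. ∎

## B Proofs for the Convergence Analysis

### B.1 Proof of Proposition 1

Translate so that $y^*=0$. Let $h=\nabla\phi(Z_t)$ and $W_t=\gamma Y_t+\beta M_t=\gamma Z_t+\beta^2M_t$. Let $\hat h$ be the batch estimate of $h$. It is unbiased and has variance at most $s^2$. Then
$$Y_{t+1}=Z_t-\hat h,\qquad M_{t+1}=\beta M_t-\hat h,\qquad W_{t+1}=W_t-\hat h .$$
Since $\phi$ is $1$-smooth, $2\mathbb E_t\phi(Y_{t+1})\le2\phi(Z_t)-\|h\|^2+s^2$. Expanding the two squares gives
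$$\mathbb E_tU_{t+1}\le2\phi(Z_t)-\langle h,\gamma Z_t+\beta(1+\beta)M_t\rangle+\tfrac{\beta^2}2\|M_t\|^2+\tfrac12\|W_t\|^2+2s^2 .$$
Convexity gives $\phi(Z_t)\le\phi(Y_t)+\beta\langle h,M_t\rangle$ and $\phi(Z_t)\le\langle h,Z_t\rangle$. Add these with weights $1+\beta$ and $\gamma$, and use $\beta^2\le1-\gamma$. This proves the first inequality.

For the second, $\frac12\|W_t\|^2\le\gamma^2\|Y_t\|^2+\|M_t\|^2\le2\gamma T\phi(Y_t)+\|M_t\|^2$. Since $\gamma T\ge1$, we obtain $U_t\le4\gamma T(\phi(Y_t)+\frac12\|M_t\|^2)$. ∎

### B.2 Proof of Proposition 2

Drop the index $t$, and write $P=\bar A_{t+1}$ and $|a|^2=a^\top Pa$. Note that $qI\preceq P\preceq I$. Put
$$h=Az+b+\xi,\qquad w=\gamma y+\beta m=\gamma z+\beta^2m .$$
The two formulas for $w$ give $\|y\|^2,\|z\|^2\le4V/\gamma^2$.

The next values of $y,m,w$ are $z-h$, $\beta m-h$ and $w-h$. Using $|h|\le\|h\|$, we get
$$V_{t+1}\le|z|^2+2\langle h-Pz,h\rangle-\gamma\langle z,h\rangle-\beta(1+\beta)\langle m,h\rangle+\tfrac{\beta^2}2\|m\|^2+\tfrac12\|w\|^2.\tag{9}$$

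We need two inequalities. First,
$$|z|^2-\beta(1+\beta)\langle m,Pz\rangle=|y|^2+\gamma\beta\langle y,Pm\rangle-\beta^3|m|^2\le\big(1+\tfrac\gamma8\big)|y|^2+\tfrac\gamma4\|m\|^2 .$$
Here we used $\gamma\beta\langle y,Pm\rangle\le\frac\gamma8|y|^2+2\gamma\beta^2|m|^2$ and the identity $\frac\gamma4-(2\gamma-\beta)\beta^2=(\beta-\frac12)^2(3\beta+1)\ge0$. Second, the definition of $P$ gives
$$\big(1+\tfrac\gamma4\big)|y|^2=y^\top\bar A_ty+\tfrac\gamma4y^\top Ay\le y^\top\bar A_ty+\tfrac\gamma2z^\top Az+\tfrac{\gamma\beta^2}2\|m\|^2 .$$

Let $\delta=(A-P)z+b$, so that $\mathbb E_th=Az+b=Pz+\delta$. Insert both inequalities into (9), and use $\beta^2+\gamma\beta^2\le1-\gamma$. This yields
$$\begin{aligned}\mathbb E_tV_{t+1}\le{}&V-\tfrac\gamma8|y|^2-\tfrac\gamma4\|m\|^2-\tfrac\gamma2z^\top Az-\gamma\langle z,b\rangle+2\mathbb E_t\|\xi\|^2\\&+\langle\delta,2Pz-\beta(1+\beta)m\rangle+2\|\delta\|^2 .\end{aligned}$$

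We have $2Pz-\beta(1+\beta)m=2Py+\beta(2P-(1+\beta)I)m$, which has norm at most $2|y|+2\|m\|$. The second line is thus at most $\frac\gamma{16}|y|^2+\frac\gamma8\|m\|^2+\frac{26}\gamma\|\delta\|^2$. Also,
$$\gamma|\langle z,b\rangle|\le\tfrac\gamma4z^\top Az+T\|b\|^2,\qquad 2\mathbb E_t\|\xi\|^2\le\tfrac\gamma4z^\top Az+2\varsigma^2 .$$
Since $1/\gamma\le T$, we conclude that
$$\mathbb E_tV_{t+1}\le V-\tfrac\gamma{16}\big(|y|^2+2\|m\|^2\big)+\tfrac{52}\gamma\|A-P\|^2\|z\|^2+53T\|b\|^2+2\varsigma^2 .$$
The third term is at most $e_tV$. Finally, $\bar A_t\preceq\frac54P$ implies
$$V\le\big(\tfrac54+\gamma T\big)|y|^2+\tfrac32\|m\|^2\le\tfrac94\gamma T\big(|y|^2+2\|m\|^2\big),$$
so the second term is at most $-V/(36T)$. ∎

### B.3 Proof of Theorem 1

Let $\hat A_t$ and $\hat B_t$ be the derivatives of $\alpha\nabla_yG(x,y;\mathcal S_t)$ in $y$ and in $x$, evaluated at $y=Z_t$. Let $A_t$ and $B_t$ be their conditional means. Each sample Hessian satisfies $(\nabla_y^2G)^2\preceq L\nabla_y^2G$. Therefore
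$$\mathbb E_t\|(\hat A_t-A_t)z\|^2\le\frac{\alpha L}Sz^\top A_tz\le\frac\gamma{16}z^\top A_tz.\tag{10}$$

**Variation of the Hessians.** Let $\bar U=\sup_{t\ge0}\mathbb EU_t$. By Proposition 1, $\bar U$ is finite, and every interval $I$ of nonnegative integers satisfies
$$\sum_{t\in I}\mathbb E\|M_t\|^2\le\frac2\gamma\big(\bar U+2|I|s^2\big).$$
Since $Z_{t+1}-Z_t=(1+\beta)M_{t+1}-\beta M_t$, we have $\|A_{t+1}-A_t\|\le\alpha\rho(2\|M_{t+1}\|+\|M_t\|)$. Unrolling the moving average gives
$$A_t-\bar A_{t+1}=\sum_{i=1}^t(1+\gamma/4)^{-i}(A_{t-i+1}-A_{t-i}),$$
and the weights sum to at most $4/\gamma$. Minkowski's inequality and (4) now give
$$\sum_{t\in I}\mathbb Ee_t\le C\frac{\alpha^2\rho^2}{\gamma^6}\big(\bar U+|I|s^2\big)=C\frac{S_*}{ST}\Big(|I|+\frac{\bar U}{s^2}\Big).\tag{11}$$

**Part (a).** Each column of $\partial Y_t/\partial Y_0$ satisfies (5) with $b_t=0$ and $\xi_t=(\hat A_t-A_t)z_t$. By (10), Proposition 2 applies with $\varsigma=0$. Let $V_t$ be the sum of the $d$ resulting Lyapunov functions. Then $V_t\exp(t/(36T)-\sum_{i<t}e_i)$ is a supermartingale, and $V_0\le2d$. By Jensen's inequality,
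$$\mathbb E\log V_N\le\log(2d)-\frac N{36T}+\sum_{t<N}\mathbb Ee_t .$$
For $S\ge CS_*$, (11) bounds the right side by $-N/(72T)+O(1)$ as $N\to\infty$. The claim follows from $\|\partial Y_N/\partial Y_0\|_F^2\le4V_N/\gamma^2$.

**Part (b).** Before the preliminary steps, $U\le4\gamma T\alpha\Delta$. Proposition 1 and the choice of $N_0$ therefore give $\bar U\le9Ts^2$.

Put $\ell_i=2^i\lceil T\rceil$ for $0\le i\le\lceil\log_2(1+N/T)\rceil$. Let $\mathcal E$ be the event that, for every such $i$, the last $\min\{\ell_i,N\}$ of the numbers $e_0,\dots,e_{N-1}$ sum to at most $\ell_i/(144T)$. Markov's inequality and (11) give the stated bound on $\Pr(\mathcal E^c)$.

Let $a_t=\exp(e_t-1/(36T))$. On $\mathcal E$, choosing the smallest $\ell_i\ge N-j$ shows that
$$\prod_{t=j}^{N-1}a_t\le2e^{-(N-j)/(72T)}\qquad(0\le j\le N).\tag{12}$$

Consider any recursion covered by Proposition 2. Put $F_t=53T\|b_t\|^2+2\varsigma^2$ and $\Omega_t=V_{t+1}/(a_tV_t+F_t)$, with $0/0=0$. Then $\mathbb E_t\Omega_t\le1$ and
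$$V_N=V_0\prod_{t<N}a_t\Omega_t+\sum_{j<N}F_j\Omega_j\prod_{j<t<N}a_t\Omega_t .$$
On $\mathcal E$, bound the products of the $a_t$ by (12). Then drop the indicator and take expectations. This gives
$$\mathbb E\big[\|y_N\|^2\mathbf 1_{\mathcal E}\big]\le\frac C{\gamma^2}\Big(e^{-N/(72T)}\,\mathbb EV_0+T^2\sup_t\mathbb E\|b_t\|^2+T\varsigma^2\Big).\tag{13}$$

For a fixed vector $a$, the sequence $y_t=\mathcal J_tu-a$ satisfies (5) with
$$b_t=A_ta+B_tu,\qquad \xi_t=(\hat A_t-A_t)(z_t+a)+(\hat B_t-B_t)u .$$
By (10), we may take $\varsigma^2=2\alpha^2L^2(1+\|a\|)^2/S$. Also $V_0\le2\|a\|^2$.

For $a=0$, we have $\|b_t\|\le\alpha L$. Since $\alpha T/\gamma=1/\mu$, (13) gives the bound $C\kappa^2$.

For $a=\mathcal J_*u$, we have $\|a\|\le\kappa$. Implicit differentiation shows that $b_t$ vanishes when $Z_t=y^*$, so $\|b_t\|\le2\alpha\rho\kappa\|Z_t-y^*\|$. Moreover,
$$\mathbb E\|Z_t-y^*\|^2\le\frac{4\bar U}{\gamma^2}\le\frac{36\sigma^2}{\mu^2ST}.$$
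Substituting into (13) proves the second bound. ∎

## C Proofs for the Lower Bounds

### C.1 Proof of Proposition 3

The functions $\psi(a\pm Kb)$ are convex. The function $\gamma^2a^2-2\psi(a)$ has second derivative at least $\gamma^2\ge q$, and $\lambda\ge q$. Hence $H$ is $q$-strongly convex, which is Assumption 1.

The entries of $\nabla^2H$ are $O(K^2\gamma^2)$. Their Lipschitz constants are $O(K^3\gamma^3\operatorname{Lip}(\varphi)/v)$. So (7) gives Assumption 2. Assumption 3 is immediate.

On the axis $b=0$,
$$\nabla H=(2\gamma^2a,0),\qquad \nabla^2H=\operatorname{diag}\big(2\gamma^2,\ \lambda+K^2\gamma^2\varphi(\gamma a/v)\big).$$
Thus $y^*(x)=(0,x)$, and the run at $x=0$ stays on the axis. Its first coordinate follows the linear recursion of Lemma 1, driven by the batch noise. Differentiating in $Y_0^{(2)}$ gives (8).

Finally, the run at $x$ is the translate by $(0,x)$ of the run at $0$ started from $Y_0-(0,x)$. Differentiating in $x$ gives $\mathcal J_N=(0,1-y_N)$. ∎

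### C.2 Proof of Theorem 2

**The instance.** Let $r$ be a small absolute constant, fixed at the end, and put $K=e^{2/r}$. The constants $c_*$ and $c$ are chosen after $K$. In particular, we may assume that $\omega:=K\gamma\le1/4$ and that Lemma 1 applies.

Take $n=\lceil200ST\rceil$ samples. Two of them equal $\pm Sv/\alpha$ and the others are zero, where $v^2=\alpha^2\sigma^2n/(2S^2)$. Their mean square is $\sigma^2$.

For $a\in[0.1,0.2]$, let $\varphi_a$ be the $K$-Lipschitz trapezoid that vanishes outside $[a,a+3/K]$ and equals one on the middle third. For $\theta\in[0,1]$, use (6) with
$$\varphi=\theta\varphi_a,\qquad\lambda=q(1+\theta/r).$$
By (4), $\alpha^2\rho^2v^2\ge100\gamma^6S_*/S$. So (7) holds when $c_*$ and $c$ are small.

Fix $N\ge8T$. For fixed batches and fixed $a$, the output of (8) is a polynomial $y_N=P_N(\theta)$, since
$$\lambda_t=q+\theta\big(q/r+\omega^2\varphi_a(X_t)\big).$$
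We evaluate this polynomial also at complex $\theta$.

**The first coordinate.** Let $\varepsilon_t$ be the number of positive samples in $\mathcal S_t$ minus the number of negative ones. The expected number of nonzero samples in a batch is $\pi_0=2S/n$, and
$$\frac1{101T}\le\pi_0\le\frac1{100T}\le\frac\gamma{100}.$$
By linearity, $X_t=\sum_{i<t}\gamma k_{t-i}\varepsilon_i$. Put $R_t=\sum_{i<t}|\varepsilon_i|e^{-\gamma(t-i)/3}$. Lemma 1 gives
$$|X_t|\le R_t,\qquad|X_t-X_{t-1}|\le3\gamma R_t,\qquad\mathbb ER_t\le3\pi_0/\gamma\le0.03.\tag{14}$$

**Growth at $\theta=-r$.** Call a time $\tau\in[0,N-2j_0]$ *good* if $R_\tau<0.1$, $\varepsilon_\tau=1$, and $\varepsilon_t=0$ for $\tau<t\le\tau+2j_0$. These three events are independent. Their probabilities are at least $0.7$, $0.49\pi_0$ and $0.96$. Since $2j_0\le4T\le N/2$, the number $B_1$ of good times satisfies
$$\mathbb EB_1\ge\frac N{640T}.\tag{15}$$
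The windows $[\tau,\tau+2j_0]$ of different good times are disjoint.

In such a window, $|X_t-\gamma k_{t-\tau}|<0.1$ and $R_t\le1.1$. Hence $X_\tau<0.1$ and $X_{\tau+j_0}>0.3$, and the steps of $X_t$ between these times are at most $4\gamma$. The path therefore crosses the top of the trapezoid. It follows that $\varphi_a(X_t)=1$ for at least $\lfloor1/(4\omega)\rfloor\ge1/(8\omega)$ times $t\in(\tau,\tau+j_0)$.

At $\theta=-r$ we have $\lambda_t=-r\omega^2\varphi_a(X_t)\le0$. So $m_t\ge0$, and $y_t$ is nondecreasing. Each of the times just counted adds at least $r\omega^2y_\tau$ to the momentum. By the end of the window, it has added at least $(1-\beta^{j_0})/\gamma\ge1/(2\gamma)$ times this amount to $y$. For small $r$, we obtain
$$y_{\tau+2j_0}\ge\frac{rK}{16}\,y_\tau\ge\sqrt K\,y_\tau .$$
Consequently,
$$\log P_N(-r)\ge\tfrac12B_1\log K.\tag{16}$$

**Upper bound for $|\theta|\le1$.** Split $\{0,\dots,N-1\}$ into consecutive blocks of length $\ell=\lceil1/\omega\rceil$, the last possibly shorter. Call a block *active* if $\varphi_a(X_t)\ne0$ at one of its times. Let $B_2$ be the number of active blocks. We use two norms,
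$$\mathcal N=|y|+\frac\beta\gamma|m|,\qquad\mathcal N'=|y|+\frac{|m|}\omega,\qquad\text{with }\ \mathcal N'\le\mathcal N\le K\mathcal N'.$$

In an inactive block, $|\lambda_t|\le2q/r$. Then (8) gives
$$\mathcal N_{t+1}\le|y_t|+\frac{|m_{t+1}|}\gamma\le\Big(1+\frac2{rT}\Big)\mathcal N_t .$$
In an active block, $|\lambda_t|\le2\omega^2$. Then $|m_{t+1}|\le|m_t|+2\omega^2\mathcal N_t'$, so $\mathcal N'_{t+1}\le(1+5\omega)\mathcal N'_t$. The whole block thus multiplies $\mathcal N$ by at most $e^{10}K\le K^2$. Since $\log K=2/r$,
$$\max_{|\theta|\le1}\log|P_N(\theta)|\le D\log K,\qquad D:=N/T+2B_2.\tag{17}$$

Now draw $a$ uniformly from $[0.1,0.2]$. For a block $I$, let $o_I=\max_IX_t-\min_IX_t$. By (14),
$$\mathbb Eo_I\le9\ell\pi_0,\qquad\mathbb E\max_I|X_t|\le3\pi_0/\gamma+9\ell\pi_0\le12K\ell\pi_0 .$$
The values of $a$ that make $I$ active lie in an interval of length $o_I+3/K$. There are none unless $\max_IX_t\ge0.1$. Hence
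$$\Pr(I\text{ is active})\le10\,\mathbb Eo_I+\frac{300}K\,\mathbb E\max_I|X_t|\le\frac{37\ell}T .$$
There are at most $2N/\ell$ blocks, so
$$\mathbb ED\le150N/T.\tag{18}$$
The constants in (15) and (18) do not depend on $r$ or $K$.

**Returning to $\theta\in[0,1]$.** Lemma 2, (16) and (17) give, for all batches and all $a$,
$$(1-\epsilon)\int\log|P_N|\,d\mathfrak h\ge\big(\tfrac12B_1-2\sqrt r\,D\big)\log K.\tag{19}$$
Put $c_1=1/(8\cdot640^2)$. Fix $r$ small enough for the preceding steps and for $300\sqrt r\le10^{-4}c_1$. Then $\log K\ge10^4$. Draw $\theta$ from $\mathfrak h$, independently of everything else.

For (a), take expectations in (19). By (15) and (18), $\mathbb E\log|P_N(\theta)|\ge2N/T$ for all $N\ge8T$. The functions $\frac1N\mathbb E[\log|P_N(\theta)|\mid a,\theta]$ are uniformly bounded above, by (17) and $B_2\le N$. By the reverse Fatou lemma, their upper limit is at least $1/T$ for some pair $(a,\theta)$. Proposition 3 gives the claim.

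For (b), note that $B_1$ is at most the number of nonzero samples in the first $N$ batches. Thus $\mathbb EB_1^2\le N\pi_0+(N\pi_0)^2\le(N/T)^2$. The Paley–Zygmund inequality gives $\Pr(B_1\ge N/(1280T))\ge2c_1$. Markov's inequality gives $\Pr(D>150N/(c_1T))\le c_1$.

Write $E=(N/T)\log K$. By (17) and (19), with probability at least $c_1$ both
$$\int\log|P_N|\,d\mathfrak h\ge2\cdot10^{-4}E\qquad\text{and}\qquad\max_{[0,1]}\log|P_N|\le150E/c_1$$
hold. On this event, $\log|P_N(\theta)|\ge10^{-4}E\ge N/T$ on a set of $\mathfrak h$-measure at least $10^{-4}c_1/150$. Fubini's theorem yields a pair $(a,\theta)$ with the stated property. ∎

### C.3 Proof of Theorem 3

Put $\omega=c_2\sqrt{\alpha L}$ for a small absolute constant $c_2$. Use (6) with $K=\omega/\gamma$ and $\lambda=q$. The first condition in (7) then holds. By taking $c_*$ small after $c_2$, we make $\gamma/\omega$ as small as needed.

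**A resonant sequence of curvatures.** Write $\varphi_t=\varphi(X_t)$. In the variables $(y,\tilde m)=(y,m/\omega)$, one step of (8) has matrix
$$I+\omega\begin{pmatrix}0&1\\-\varphi_t&0\end{pmatrix}+O(\omega^2+\gamma).$$
Let a *period* consist of $\lceil\pi/(2\omega)\rceil$ steps with $\varphi_t=1$, followed by $\lceil5/\omega\rceil$ steps with $\varphi_t=0$. Its length $\ell$ is at most $7/\omega$. Up to an error $O(\omega+\gamma/\omega)$, its matrix is a quarter rotation followed by a shear:
$$(y,\tilde m)\mapsto(\tilde m-5y,\,-y).$$
Once the entrywise error is below $0.1$, a period preserves the cone $|\tilde m|\le|y|$ and at least triples $|y|$ there.

Fill the end of $\{2,\dots,N-1\}$ with $\lfloor(N-2)/\ell\rfloor$ periods. Prescribe $\varphi_t=0$ at the remaining times $t\ge2$. Whatever $\varphi_0,\varphi_1\in[0,1]$ are, the state before the first period is $(1,0)+O(\omega+\gamma/\omega)$. This sequence therefore gives
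$$|y_N|\ge c\,e^{\omega N/7}.\tag{20}$$

**Realizing the sequence.** A uniformly random direction in the plane shrinks a given vector by a factor of more than $N^2$ with probability at most $N^{-2}$. By Lemma 1 and a union bound, there is an angle $\vartheta$ for which the numbers
$$x_t=\gamma(k_t\cos\vartheta+k_{t-1}\sin\vartheta),\qquad 2\le t<N,$$
are at mutual distance at least $c\gamma^2e^{-\gamma N}/N^2$.

Let $\varphi$ interpolate the prescribed values $\varphi_t$ linearly between the points $x_t$, and let it be constant outside their range. Then $\operatorname{Lip}(\varphi)\le CN^2e^{\gamma N}/\gamma^2$. Since $K^3\gamma\le\gamma^{-2}\le N^2$, the second condition in (7) holds with
$$v=\frac{CN^4e^{\gamma N}}{\alpha\rho}.$$

Let $\Xi=Sv/\alpha$ and $n=\lceil\max\{2\Xi^2/\sigma^2,8SN\}\rceil$. Take four special samples $\pm\Xi\cos\vartheta$ and $\pm\Xi\sin\vartheta$, and let all other samples be zero. Proposition 3 applies.

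Consider the event that the first $N$ batches contain exactly two special samples: $\Xi\cos\vartheta$ in $\mathcal S_0$ and $\Xi\sin\vartheta$ in $\mathcal S_1$. On this event, $X_t=x_t$ for $2\le t<N$, so (20) holds. Its probability is at least
$$(S/n)^2(1-4/n)^{SN}\ge\tfrac12(S/n)^2 .$$
By (4) and $N\ge T\ge1/\gamma$,
$$\frac Sn\ge c\min\Big\{\frac{\alpha^4\rho^2\sigma^2e^{-2\gamma N}}{SN^8},\frac1N\Big\}\ge c\,N^{-15}e^{-2\gamma N}\min\Big\{1,\frac{S_*}S\Big\}.$$
It follows that
$$\mathbb E\,y_N^2\ge c\,N^{-30}\min\{1,S_*/S\}^2\,e^{(2\omega/7-4\gamma)N}.$$
Finally, $2\omega/7-4\gamma\ge\omega/4$ and $\omega T\ge c_2\sqrt\kappa$. ∎

### C.4 Proof of Corollary 1

Here $T=\gamma\kappa/\alpha$ and $S_*=\alpha^3\kappa/\gamma^5=\kappa^6/(\alpha^2T^5)$.

**Achievability.** Let $C\ge16$ be a constant for which Theorem 1(a) holds. If $S<C\kappa$, plain SGD with $\alpha=1$ contracts by the factor $1-1/\kappa$ on every batch, so $\Lambda\le-1/\kappa$. Otherwise take $\alpha=1$ and $\gamma=\max\{\kappa^{-1/2},(C\kappa/S)^{1/5}\}$. Then $S\ge CS_*\ge16/\gamma$, and Theorem 1(a) applies with $T=O(T(S))$.

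**Optimality.** We first show that $\sup\Lambda\ge-8/T$ for all parameters. On the noiseless problem $G=\frac\mu2y^2$, the characteristic polynomial is
$$(\chi-1)(\chi-\beta+q\beta)+q\chi .$$
If $q\le\gamma^2/4$, it is negative at $1-2/T$ and positive at $1$. If $q>\gamma^2/4$, the product of its roots is $\beta(1-q)\ge(1-\gamma)^2$, and $\gamma<4/T$. In both cases some root has modulus at least $1-4/T$. The initial perturbation has zero momentum, so it is not an eigenvector, because $1$ is not a root. Hence $\Lambda\ge\log(1-4/T)\ge-8/T$, where we used $T\ge\sqrt\kappa\ge8$.

Now suppose that $\sup\Lambda<0$. By Theorem 2, either the parameters are not accelerated or $S>cS_*$. In the first case, $T\ge\sqrt{c_*}\,\kappa$. In the second, $T^5\ge c\kappa^6/S$, because $\alpha\le1$. Since also $T\ge\sqrt\kappa$, both cases give $T\ge c\,T(S)$. Therefore $\sup\Lambda\ge-C/T(S)$. ∎
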